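\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Ratios, Pairwise Independence and the Cauchy Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If $X,Y\in\R^m$ are independent copies of a centered normal vector with positive variances, then every convex combination of the ratios $X_j/Y_j$ is standard Cauchy. This is a theorem of Pillai and Meng. Pillai extended it to rotationally invariant pairs $(X,Y)$, and suggested that independent pairs may have to be normal. We determine how much independence among normal coordinates such a converse needs.

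Let $m\ge3$, let $X,Y$ be independent and identically distributed, and suppose that every convex combination of the ratios is standard Cauchy. We prove that if every three coordinates of $X$ are independent standard normal variables, then $X$ is jointly normal. Three cannot be replaced by two: we construct an explicit solution whose coordinates are standard normal and pairwise independent, but not jointly normal. The law of its ratios cannot be obtained from any rotationally invariant pair. We also show, for any nonsingular correlation matrix $\Sigma$, that a solution with standard normal coordinates must be $\N(0,\Sigma)$ if it has a bounded density that is at most $e^{o(|x|^2)}$ times the $\N(0,\Sigma)$ density.
\end{abstract}
\maketitle

\section{Introduction}
Let $X=(X_1,\dots,X_m)$ be a random vector whose coordinates are almost surely nonzero, and let $Y$ be an independent copy of $X$. Given weights $w_j\ge0$ with $\sum_j w_j=1$, put
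\begin{equation}\label{eq:Z}
Z=\sum_{j=1}^m w_j\frac{X_j}{Y_j}.
\end{equation}
We say that $X$ has the \emph{ratio property} if $Z$ is standard Cauchy for every choice of the weights. Drton and Xiao \cite{DX16} met this property in their study of singular Wald tests. They proved it for centered bivariate normal vectors with positive variances and conjectured it in all dimensions. Pillai and Meng \cite{PM16} proved the conjecture.

Pillai \cite{Pil16} then showed that, if $X$ and $Y$ are allowed to be dependent, normality can be replaced by invariance of their joint density under the rotations
\begin{equation}\label{eq:rot}
(X,Y)\mapsto(X\cos\phi+Y\sin\phi,\;Y\cos\phi-X\sin\phi).
\end{equation}
The recent extensions \cite{Liu26,LW26} rest on the same symmetry, while two natural variants of \eqref{eq:Z} are shown in \cite{XCDS22} not to be Cauchy in general. Two questions about the limits of the phenomenon are raised in \cite{Pil16}. Is the normal case the only one in which $X$ and $Y$ can be independent (abstract and Example 3.3)? Does rotational invariance account for every case in which $Z$ is Cauchy (Remark 3.7)?

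By Kac's characterization of the normal law \cite{Kac39}, an independent pair invariant under \eqref{eq:rot} is normal. Read literally, however, both questions have an easy negative answer. Laha \cite{Lah58} and Steck \cite{Ste58} found non-normal laws on the line with a Cauchy quotient, and one can draw the coordinates of $X$ independently from such a law. This changes the marginals of $X$ and leaves the law of the ratios as it is for $\N(0,I_m)$. It says nothing about dependence, which is the subject of the Pillai--Meng theorem. We therefore take the coordinates of $X$ to be standard normal, and ask whether the ratio property forces them to be \emph{jointly} normal. We know of no earlier result on this question.

Our main result, Theorem \ref{thm:main}, finds a sharp threshold. The answer is no, even if the coordinates are pairwise independent. It is yes, in every dimension, if every three coordinates are independent. For comparison, $m$ standard normal variables need not be jointly normal even when every $m-1$ of them are independent and their sum is normal \cite{GH19}. Section \ref{sec:corr} gives a converse for any nonsingular correlation matrix under an upper bound on the density. Section \ref{sec:cop} shows that the ratios in our pairwise independent example have a law that no rotationally invariant pair can produce.

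\section{Mellin transforms and Cauchy}
Since rotations are not available, we use Mellin transforms. For $m=1$ this is the classical approach to Cauchy quotients \cite{Lah59,Kot60}. For $A\subset\{1,\dots,m\}$ put
\[
M_A^X(s)=\E\Big[\prod_{j\in A}\sgn(X_j)\prod_{j=1}^m|X_j|^{s_j}\Big].
\]
The values of these $2^m$ functions on $i\R^m$ determine the law of $X$, because they determine the Fourier transform of $(\log|X_j|)_j$ on each orthant. If the coordinates of $X$ are standard normal, H\"older's inequality shows that $M_A^X$ is analytic on
\[
\Omega=\{s\in\mathbb{C}^m:\re s_j>-1/m\text{ for all }j\}.
\]
Let $\mu(s)=2^{s/2}\Gamma(\frac{1+s}{2})/\sqrt\pi$ be the absolute moment of order $s$ of $\N(0,1)$, and define
\[
b_A^X(s)=\frac{M_A^X(s)}{\prod_{j\in A}\mu(s_j+1)\prod_{j\notin A}\mu(s_j)}.
\]
Thus $X\sim\N(0,I_m)$ exactly when $b_\emptyset^X=1$ and all other $b_A^X$ vanish. The formulas
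\begin{equation}\label{eq:refl}
|\Gamma(\tfrac12+iy)|^2=\frac{\pi}{\cosh\pi y},\qquad
|\Gamma(1+iy)|^2=\frac{\pi y}{\sinh\pi y}
\end{equation}
give $|\mu(iy)|^2=1/\cosh(\pi y/2)$ and $|\mu(1+iy)|^2=y/\sinh(\pi y/2)$. We use principal values for complex powers, so that for real $z\ne0$,
\[
(-iz)^{iy}=|z|^{iy}\big(\cosh(\pi y/2)+\sgn(z)\sinh(\pi y/2)\big).
\]
Write $\sigma^A=\prod_{j\in A}\sigma_j$. Expanding the product, we find for any independent vectors $X,Y$ with nonzero coordinates that
\begin{equation}\label{eq:pair}
\E\prod_{j=1}^m\Big(-i\frac{X_j}{Y_j}\Big)^{i\sigma_j}
=\sum_A\sigma^A\,b_A^X(i\sigma)\,\overline{b_A^Y(i\sigma)},\qquad\sigma\in\R^m.
\end{equation}
This turns the ratio property into one quadratic identity. See \cite{Oka20} for a related characterization of the Cauchy law on the line.

\begin{lemma}\label{lem:crit}
A vector $X$ with almost surely nonzero coordinates has the ratio property if and only if
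\begin{equation}\label{eq:crit}
\sum_A\sigma^A\,|b_A^X(i\sigma)|^2=1\qquad\text{for all }\sigma\in\R^m.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_j=-iX_j/Y_j$, with $Y$ an independent copy of $X$. In terms of characteristic functions, the ratio property says that
\begin{equation}\label{eq:lap}
\E\,e^{-\sum_jt_jP_j}=e^{-\sum_jt_j},\qquad t\in[0,\infty)^m.
\end{equation}
By \eqref{eq:pair}, condition \eqref{eq:crit} says that $\E\prod_jP_j^{i\sigma_j}=1$ for all $\sigma\in\R^m$.

Assume \eqref{eq:lap}. For $\varepsilon>0$ and $\re s_j>0$, multiply it by $\prod_jt_j^{s_j-1}e^{-\varepsilon t_j}/\Gamma(s_j)$ and integrate over $t$. This gives
\[
\E\prod_j(\varepsilon+P_j)^{-s_j}=\prod_j(\varepsilon+1)^{-s_j}.
\]
Let $s\to-i\sigma$ and then $\varepsilon\to0$. Bounded convergence yields \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit}. For $0<\theta<1$ and $t,n>0$ we have
\[
e^{-t\zeta^\theta}-e^{-n\zeta^\theta}
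=\frac1{2\pi}\int_\R\Gamma(iy)\,(t^{-iy}-n^{-iy})\,\zeta^{-i\theta y}\,dy,
\qquad\re\zeta\ge0,\ \zeta\ne0.
\]
For $\zeta>0$ this is Mellin inversion, and it extends analytically. The integral converges absolutely and uniformly in $\zeta$ by Stirling's formula, since $|\zeta^{-i\theta y}|\le e^{\theta\pi|y|/2}$. Fubini's theorem now gives, for $t_j>0$,
\[
\E\prod_j\big(e^{-t_jP_j^\theta}-e^{-nP_j^\theta}\big)=\prod_j(e^{-t_j}-e^{-n}).
\]
Here $\re P_j^\theta>0$. Letting $n\to\infty$ and then $\theta\to1$ gives \eqref{eq:lap} for positive $t_j$, and the remaining cases follow by continuity.
\end{proof}

On the positive orthant all the weights $\sigma^A$ are positive. This lets us compare two solutions.

\begin{lemma}\label{lem:compare}
Let $X$ and $G$ be independent vectors, each with standard normal coordinates and the ratio property. Put $u(s)=\E\prod_j(-iX_j/G_j)^{s_j}$. Then $|u(i\sigma)|\le1$ for $\sigma\in[0,\infty)^m$. If $u(i\sigma)=1$ for all $\sigma\in(0,\infty)^m$, then $X$ and $G$ have the same law.
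\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:pair}, \eqref{eq:crit} and the Cauchy--Schwarz inequality. The same two identities give
\[
\sum_A\sigma^A|b_A^X(i\sigma)-b_A^G(i\sigma)|^2=2-2\re u(i\sigma).
\]
If the right side vanishes on $(0,\infty)^m$, then $b_A^X=b_A^G$ on an open subset of $i\R^m$, and hence on $\Omega$.
\end{proof}

We also need two facts about a function $g$ that is analytic near the closed half-plane $\re z\ge0$ and satisfies $|g(z)|\le Ce^{C|z|}$ there. The first is that
\begin{equation}\label{eq:PL}
\sup_{y\in\R}|g(iy)|\le1\ \text{ and }\ \sup_{x\ge0}e^{-hx}|g(x)|<\infty
\quad\Longrightarrow\quad|g(z)|\le e^{h\re z}.
\end{equation}
To see this, apply the Phragm\'en--Lindel\"of principle to $e^{-hz}g(z)$, first in the two quadrants and then in the half-plane. We will check the growth hypothesis by means of
\begin{equation}\label{eq:gam}
\frac{\Gamma(x)}{|\Gamma(x+iy)|}=\prod_{n\ge0}\Big(1+\frac{y^2}{(x+n)^2}\Big)^{1/2}\le C(x_0)\,e^{2|y|},\qquad x\ge x_0>0,
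\end{equation}
where the bound follows from monotonicity in $x$ and Stirling's formula at $x_0$. The second fact is a quantitative boundary Schwarz lemma. Its proof adapts the harmonic function argument of Burns and Krantz \cite{BK94}.

\begin{lemma}\label{lem:schwarz}
Let $g$ be analytic near $\{\re z\ge0\}$ and real on $[0,\infty)$, with $|g(z)|\le e^{h\re z}$ on this half-plane for some $h>0$. Suppose that $g(z)=1+O(z^{2n})$ at the origin, where $n\ge1$ is an integer. Then
\[
|g(x)-1|\le11\,(hx)^{2n-1}\qquad\text{for }0<hx\le\tfrac12.
\]
\end{lemma}

\begin{proof}
By scaling, take $h=1$. On the half-disc $\{|z|\le1,\ \re z\ge0\}$ consider
\[
F(z)=(-1)^{n-1}\frac{1-g(z)}{z^{2n-2}},\qquad
v(z)=\re F(z)+\frac{16}{\pi}\re\arctan z.
\]
The function $F$ is analytic and is $O(z^2)$ at the origin. On the open diameter, $\re F\ge0$ and $\re\arctan z=0$. On the open arc, $|F|\le1+e<4$ and $\re\arctan z=\pi/4$. So the bounded harmonic function $v$ is nonnegative. Also $v(x)/x\to16/\pi$ as $x\downarrow0$.

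If $\tilde v$ is nonnegative and harmonic on the right half-plane, its Poisson representation shows that $\tilde v(x)/x$ is nonincreasing for $x>0$. The map $z\mapsto z/(1-z)$ takes the disc $|z-\frac12|<\frac12$, which lies in our half-disc, onto that half-plane. Hence
\[
0\le F(x)+\frac{16}{\pi}\arctan x=v(x)\le\frac{16}{\pi}\,\frac{x}{1-x},\qquad0<x<1.
\]
For $x\le\frac12$ this gives $|F(x)|\le32x/\pi\le11x$.
\end{proof}

\section{Cauchy from ratios of pairwise independent normal variables}
We can now state the threshold.

\begin{theorem}\label{thm:main}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] There is a random vector in $\R^m$ with a density and with the ratio property whose coordinates are standard normal and pairwise independent, but not jointly normal.
\item[(ii)] If $X\in\R^m$ has the ratio property and every three of its coordinates are independent standard normal variables, then $X\sim\N(0,I_m)$.
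\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Appending independent standard normal coordinates preserves the ratio property, so we may take $m=3$. We first write down a solution of \eqref{eq:crit}, and then show that it comes from a probability distribution.

\smallskip
\emph{Step 1: the transforms.} Put
\[
\alpha=\tfrac1{128},\qquad t_j=\alpha s_j,\qquad S=s_1+s_2+s_3,\qquad T=\alpha S,
\]
and define
\[
a(s)=\frac{\sqrt\pi\,\prod_{j<k}\Gamma(\frac12+t_j+t_k)}{\Gamma(\frac12+T)\prod_j\Gamma(\frac12+t_j)},\qquad
c(s)=\frac{\sqrt\pi\,\alpha^2\prod_{j<k}\Gamma(\frac12+t_j+t_k)}{\Gamma(1+T)\prod_j\Gamma(1+t_j)}.
\]
We will construct $X$ such that, for $s\in i\R^3$ and $\{j,k,l\}=\{1,2,3\}$,
\begin{equation}\label{eq:target}
b_\emptyset^X=a,\qquad b_{\{j,k\}}^X=2^{-S}s_l\,c,\qquad b_A^X=0\ \text{ for }|A|\text{ odd}.
\end{equation}

Let us check that this suffices. Write $y_j=\pi\alpha\sigma_j$, $y=y_1+y_2+y_3$ and $\Delta=\prod_{j<k}\cosh(y_j+y_k)$. By \eqref{eq:refl},
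\begin{align}
|a(i\sigma)|^2&=\frac{\cosh y\,\prod_j\cosh y_j}{\Delta},\label{eq:a2}\\
\sigma_1\sigma_2\sigma_3(\sigma_1+\sigma_2+\sigma_3)\,|c(i\sigma)|^2&=\frac{\sinh y\,\prod_j\sinh y_j}{\Delta}.\label{eq:c2}
\end{align}
The left side of \eqref{eq:crit} is the sum of \eqref{eq:a2} and \eqref{eq:c2}. This sum is $1$, because the product formulas for hyperbolic functions give
\[
\cosh y\prod_j\cosh y_j+\sinh y\prod_j\sinh y_j
=\frac14\Big(\cosh2y+\sum_j\cosh2y_j\Big)=\Delta.
\]
So $X$ has the ratio property by Lemma \ref{lem:crit}. When $s_3=0$ we have $a=1$ and $b_{\{1\}}^X=b_{\{2\}}^X=b_{\{1,2\}}^X=0$. Hence $(X_1,X_2)\sim\N(0,I_2)$, and likewise for the other two pairs. Finally, \eqref{eq:c2} is positive for $\sigma\in(0,\infty)^3$, so $|a(i\sigma)|<1$ there. Thus $X$ is not $\N(0,I_3)$, which is the only normal law with these marginals.

We will take $X_j=R_j\Xi_j$, where $R$ and $\Xi$ are independent and $R$ has positive coordinates. Define
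\[
p_0(x)=\frac{4e^{-x^4}}{\Gamma(\frac14)}\quad(x\ge0),\qquad
\tau(s)=\int_0^\infty x^sp_0(x)\,dx=\frac{\Gamma(\frac{1+s}4)}{\Gamma(\frac14)}.
\]

\smallskip
\emph{Step 2: the vector $R$.} We claim that
\[
Q(s)=a(s)\prod_j\frac{\mu(s_j)}{\tau(s_j)}
\]
has the form $\E\prod_jR_j^{s_j}$. The duplication formula gives $\mu(s_j)/\tau(s_j)=2^{s_j}\Gamma(\frac34+32t_j)/\Gamma(\frac34)$. By Gauss's multiplication formula, this is a constant multiple of
\[
2^{9s_j/4}\prod_{n=0}^{31}\Gamma\big((4n+3)\alpha+t_j\big).
\]
Therefore $Q(s)$ is a constant multiple of $2^{9S/4}$ times
\[
\frac{\prod_j\Gamma(3\alpha+t_j)}{\Gamma(\frac12+T)}\cdot
\prod_j\frac{\Gamma(7\alpha+t_j)}{\Gamma(\frac12+t_j)}\cdot
\prod_{j<k}\Gamma(\tfrac12+t_j+t_k)\cdot
\prod_j\prod_{n=2}^{31}\Gamma\big((4n+3)\alpha+t_j\big).
\]
Each of the four factors is proportional to the moment function of a familiar law. Take, all independently,
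\begin{gather*}
(D_1,\dots,D_4)\sim\mathrm{Dirichlet}(3\alpha,3\alpha,3\alpha,\tfrac12-9\alpha),\qquad
U_j\sim\mathrm{Beta}(7\alpha,\tfrac12-7\alpha),\\
H_{jk}=H_{kj}\sim\mathrm{Gamma}(\tfrac12),\qquad
\gamma_{jn}\sim\mathrm{Gamma}\big((4n+3)\alpha\big),
\end{gather*}
and for $\{j,k,l\}=\{1,2,3\}$ set
\[
R_j=2^{9/4}\Big(D_jU_jH_{jk}H_{jl}\prod_{n=2}^{31}\gamma_{jn}\Big)^{\alpha}.
\]
Then $\E\prod_jR_j^{s_j}$ is proportional to $Q(s)$. Both equal $1$ at $s=0$, which proves the claim.

\smallskip
\emph{Step 3: the vector $\Xi$.} We have $M_A^X=Q\,M_A^\Xi$. So \eqref{eq:target} will hold if $M_\emptyset^\Xi=\prod_j\tau(s_j)$, if $M_A^\Xi=0$ for $|A|$ odd, and if
\begin{equation}\label{eq:need}
M_{\{1,2\}}^\Xi(s)=s_3\,\frac{c(s)}{a(s)}\,\frac{\mu(s_1+1)\mu(s_2+1)}{\mu(s_1)\mu(s_2)}\prod_j2^{-s_j}\tau(s_j),
\end{equation}
together with the same formula for the other two pairs.

Let $B_0,\dots,B_3\sim\mathrm{Beta}(\frac12,\frac12)$ and $V_1,V_2\sim\mathrm{Beta}(1,\frac12)$ be independent. The beta integral gives
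\[
\frac{c(s)}{a(s)}=\pi^2\alpha^2\,\E\Big[B_0^T\prod_{j=1}^3B_j^{t_j}\Big],\qquad
\frac{\mu(s_j+1)}{\mu(s_j)}=\sqrt{\frac2\pi}\,(1+s_j)\,\E V_j^{s_j/2}.
\]
Put $W_j=V_j^{1/2}(B_0B_j)^\alpha$ for $j=1,2$, and $W_3=(B_0B_3)^\alpha$. These variables lie in $(0,1)$, and the right side of \eqref{eq:need} equals
\begin{equation}\label{eq:need2}
2\pi\alpha^2\,\E\Big[\prod_jW_j^{s_j}\Big]\,(1+s_1)(1+s_2)s_3\prod_j2^{-s_j}\tau(s_j).
\end{equation}
The functions
\[
\psi_1(x)=\psi_2(x)=128x^4p_0(2x),\qquad\psi_3(x)=(128x^4-2)\,p_0(2x)
\]
satisfy $\int_0^\infty x^s\psi_1(x)\,dx=(1+s)2^{-s}\tau(s)$ and $\int_0^\infty x^s\psi_3(x)\,dx=s\,2^{-s}\tau(s)$. Hence \eqref{eq:need2} equals $\int_{(0,\infty)^3}e_{12}(x)\prod_jx_j^{s_j}\,dx$, where
\[
e_{12}(x)=2\pi\alpha^2\,\E\prod_j\frac{\psi_j(x_j/W_j)}{W_j}.
\]

It remains to bound this function. Since $p_0(2x)=e^{-15x^4}p_0(x)$ and $128/(15e)<4$, we have $|\psi_j|\le4p_0$. As $p_0$ is decreasing, $|\psi_j(x_j/W_j)|\le4p_0(x_j)$. Next, $\E V_1^{-1/2}=\pi/2$ and
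\[
(\E B_0^{-\alpha})^3\le\E B_0^{-3\alpha}\le\E B_0^{-1/4}=\frac{\Gamma(\frac14)}{\sqrt\pi\,\Gamma(\frac34)}<2,
\]
so that $\E(W_1W_2W_3)^{-1}\le\pi^2$. Altogether,
\[
|e_{12}(x)|\le2\pi\alpha^2\cdot4^3\cdot\pi^2\prod_jp_0(x_j)=\frac{\pi^3}{128}\prod_jp_0(x_j)<\frac14\prod_jp_0(x_j).
\]
Define $e_{13}$ and $e_{23}$ by permuting the indices. Then
\[
f_\Xi(x)=\frac18\Big(\prod_jp_0(|x_j|)+\sum_{j<k}\sgn(x_jx_k)\,e_{jk}(|x_1|,|x_2|,|x_3|)\Big)
\]
is positive. Summing over the eight orthants shows that it has integral $1$ and has the required transforms $M_A^\Xi$. This proves \eqref{eq:target}. Since $\Xi$ has a density, so does $X$.
\end{proof}

\begin{proof}[Proof of (ii)]
There is nothing to prove for $m=3$. Subvectors inherit the ratio property. By induction we may therefore assume that $m\ge4$ and that every $m-1$ coordinates of $X$ are independent. Write $b=b_\emptyset^X$. This function is analytic on $\Omega$ and equals $1$ whenever some $s_j=0$. By \eqref{eq:pair}, it agrees on $i\R^m$ with the function $u$ of Lemma \ref{lem:compare} for $G\sim\N(0,I_m)$. It is thus enough to show that $b\equiv1$.

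We first show that $b$ grows slowly along rays close to a coordinate hyperplane. Fix $\lambda_1,\dots,\lambda_{m-1}>0$ with sum $\Lambda$. For $\delta>0$ put $\lambda_m=\delta\Lambda$ and
\[
g(z)=b(z\lambda_1,\dots,z\lambda_m).
\]
The function $g$ is analytic near $\{\re z\ge0\}$ and satisfies $g(\bar z)=\overline{g(z)}$. So Lemma \ref{lem:compare} gives $|g(iy)|\le1$ for all real $y$. Apply H\"older's inequality with exponents $p=1+\delta$ and $q=1+1/\delta$. Since $X_1,\dots,X_{m-1}$ are independent, for $x\ge0$ we get
\[
M_\emptyset^X(x\lambda)\le\mu(qx\lambda_m)^{1/q}\prod_{j<m}\mu(px\lambda_j)^{1/p}.
\]
By Stirling's formula, $\log\mu(y)=\frac y2\log(y/e)+O(1)$ uniformly in $y>0$. Using $\log(1+y)\le\sqrt y$, we obtain
\[
\log g(x)\le\frac{x\Lambda}{2}\,(\log p+\delta\log q)+O(1)\le\Lambda\sqrt\delta\,x+O(1).
\]
Moreover $|M_\emptyset^X(z\lambda)|\le M_\emptyset^X(\lambda\re z)$, so \eqref{eq:gam} shows that $|g(z)|\le Ce^{C|z|}$ for $\re z\ge0$. Now \eqref{eq:PL} yields
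\begin{equation}\label{eq:type}
|g(z)|\le e^{\Lambda\sqrt\delta\,\re z},\qquad\re z\ge0.
\end{equation}

We claim that $(s_1\cdots s_m)^k$ divides the Taylor series of $b-1$ at the origin for every $k\ge1$. This holds for $k=1$. Suppose that it holds for $k$. Then $g(z)=1+O(z^{mk})$, and since $m\ge4$, Lemma \ref{lem:schwarz} applies with $n=2k$. Taking $x=1$ in that lemma and using \eqref{eq:type}, we find as $\delta\to0$ that
\[
|b(\lambda_1,\dots,\lambda_{m-1},\delta\Lambda)-1|\le11\,(\Lambda\sqrt\delta)^{4k-1}=o(\delta^k).
\]
So the coefficient of $s_m^k$ in $b-1$, which is an analytic function of $(s_1,\dots,s_{m-1})$, vanishes on $(0,\infty)^{m-1}$. It therefore vanishes identically, and $s_m^{k+1}$ divides $b-1$. The same argument applies to each coordinate. This proves the claim for $k+1$, and so for all $k$. Hence $b\equiv1$.
\end{proof}

\begin{remark}
The two halves of the theorem meet at the first step of the last induction. For $m=3$ and $k=1$ we know only that $g(z)=1+O(z^3)$. Lemma \ref{lem:schwarz} then applies with $n=1$ but not with $n=2$, and it does not remove the term $s_1s_2s_3$. That term is present in the function $a$ of part (i).
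\end{remark}

\section{Correlated coordinates}\label{sec:corr}
A common way to obtain a non-normal vector with normal marginals is to multiply a normal density by a bounded function or a polynomial. The next result shows that this can never produce a new vector with the ratio property.

\begin{theorem}\label{thm:dom}
Let $\Sigma$ be a positive definite correlation matrix. Let $X$ have the ratio property, standard normal coordinates and a density $f$. Suppose that for every $r>1$ there is a constant $C_r$ such that
\begin{equation}\label{eq:dom}
f(x)\le C_r\exp\Big(-\frac{x^\top\Sigma^{-1}x}{2r^2}\Big),\qquad x\in\R^m.
\end{equation}
Then $X\sim\N(0,\Sigma)$.
\end{theorem}

\begin{proof}
Let $G\sim\N(0,\Sigma)$ be independent of $X$. It has the ratio property by \cite{PM16}. Take $u$ as in Lemma \ref{lem:compare}, fix $\lambda\in(0,\infty)^m$ with sum $\Lambda$, and put $g(z)=u(z\lambda)$. By H\"older's inequality there is $x_0>0$ such that $g$ is analytic near the strip $|\re z|\le x_0$ and is bounded by $Ce^{C|z|}$ on it. Since $-G$ has the law of $G$, we have $g(\bar z)=\overline{g(z)}$. Hence $|g(iy)|\le1$ for all real $y$. Also $g(0)=1$, and
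\[
g'(0)=\sum_j\lambda_j\,\E\Big[\log|X_j|-\log|G_j|-\frac{i\pi}2\sgn(X_jG_j)\Big]=0.
\]

To continue $g$ to the right, define for $t\in[0,\infty)^m$
\[
L(t)=\E\exp\Big(-i\sum_jt_j\frac{G_j}{X_j}\Big)=\E\exp\Big(-\frac12(t/X)^\top\Sigma\,(t/X)\Big),
\]
where $t/X=(t_j/X_j)_j$. The last integrand is positive. By \eqref{eq:dom}, the law of $X$ is at most a constant $C_r'$ times the law of $rG$. The ratio property of $G$ therefore gives
\[
0\le L(t)\le C_r'\,e^{-\sum_jt_j/r}.
\]
Write $(-iX_j/G_j)^{z\lambda_j}$ as the limit of $(\varepsilon+iG_j/X_j)^{-z\lambda_j}$ as $\varepsilon\downarrow0$, and use the gamma integral as in Lemma \ref{lem:crit}. By dominated convergence,
\[
g(z)=\int_{(0,\infty)^m}L(t)\prod_j\frac{t_j^{z\lambda_j-1}}{\Gamma(z\lambda_j)}\,dt,\qquad0<\re z\le x_0.
\]
The integral continues $g$ to $\re z>0$, with $0\le g(x)\le C_r'\,r^{\Lambda x}$ for $x>0$. By \eqref{eq:gam}, a bound of the form $Ce^{C|z|}$ holds for $\re z\ge x_0$ as well. So \eqref{eq:PL} gives $|g(z)|\le r^{\Lambda\re z}$.

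Apply Lemma \ref{lem:schwarz} with $n=1$ and $h=\Lambda\log r$, and let $r\to1$. We get $g(x)=1$ for all $x>0$, so $g\equiv1$. In particular $u(i\lambda)=1$, and Lemma \ref{lem:compare} completes the proof.
\end{proof}

\begin{example}
It is not enough to assume \eqref{eq:dom} for a single $r>1$, however close to $1$. Let $\varphi$ be the standard bivariate normal density with correlation $\rho\in(0,\frac14]$. Put
\[
\varphi_\pm(x)=\tfrac12\big(\varphi(x_1,x_2)\pm\varphi(x_1,-x_2)\big),\qquad
f(x)=\varphi_+(x)+4\varphi_-(2x).
\]
With $q=|x|^2/(2(1-\rho^2))$ we have
\[
4|\varphi_-(2x)|\le4\varphi(0)e^{-4q}\sinh q\le\varphi(0)e^{-q}\le\varphi_+(x).
\]
So $f$ is a density with standard normal marginals, and $f\le2\varphi_+$. In particular \eqref{eq:dom} holds with $\Sigma=I_2$ and $r^2=1+\rho$. Passing from $\varphi$ to $f$ multiplies $b_{\{1,2\}}$ by $2^{-s_1-s_2}$ and leaves the other transforms unchanged, so \eqref{eq:crit} still holds. The vector is not normal, because $\E X_1X_2=\rho/4$ while $\E X_1^2X_2^2=1+2\rho^2$.
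\end{example}

\begin{example}
Every nondiagonal correlation matrix $\Sigma$ gives rise to a non-normal solution with normal marginals. Let $G\sim\N(0,\Sigma)$, and let $\eta_1,\dots,\eta_m$ be independent of $G$ and of each other, with density
\[
\frac1{2\pi}\big(K_{2/3}(|y|)+\sgn(y)K_{1/3}(|y|)\big).
\]
Here $K_\nu$ is the modified Bessel function, and the density is positive because $K_{2/3}>K_{1/3}$. Using real cube roots, set
\[
X_j=\sqrt3\,(\eta_jG_j)^{1/3}.
\]
Let $\xi=\sqrt3\,\eta_1^{1/3}$. The formula $\int_0^\infty y^{2t}K_\nu(y)\,dy=2^{2t-1}\Gamma(t+\frac{1-\nu}2)\Gamma(t+\frac{1+\nu}2)$ and the triplication formula give
\[
\E|\xi|^s=\frac{\mu(s)}{\mu(s/3)},\qquad
\E\big[\sgn(\xi)|\xi|^s\big]=\frac{\mu(s+1)}{\sqrt3\,\mu(s/3+1)}.
\]
Hence $b_A^X(s)=3^{-|A|/2}b_A^G(s/3)$. It follows that $X$ has standard normal coordinates and inherits \eqref{eq:crit} from $G$.

If $\Sigma_{jk}\ne0$ with $j\ne k$, then $(X_j,X_k)$ is not jointly normal. Indeed, for a standard normal pair, conditioning on the second coordinate shows that $b_\emptyset(2n,s)$ is a polynomial in $s$. It has degree $n$ if the correlation is nonzero, and is constant otherwise. For our pair, $b_\emptyset^X(6,s)=b_\emptyset^G(2,s/3)$ has degree one.
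\end{example}

\begin{remark}
We do not know whether the ratio property forces joint normality when every three coordinates are jointly normal with arbitrary correlations. Theorem \ref{thm:main} settles the uncorrelated case, and Theorem \ref{thm:dom} settles the case in which \eqref{eq:dom} holds.
\end{remark}

\section{A Cauchy copula without rotational invariance}\label{sec:cop}
In \cite{Pil16}, ratios of rotationally invariant pairs are used to construct dependent Cauchy variables all of whose convex combinations are Cauchy. Certain jointly stable vectors share this property; see \cite{XCDS22}. Our example gives a law of this kind that comes from independent copies of a vector with normal coordinates, and yet lies outside the construction of \cite{Pil16}.

\begin{theorem}
Let $X\in\R^3$ be the vector constructed in the proof of Theorem \ref{thm:main}(i), let $Y$ be an independent copy, and put $Z_j=X_j/Y_j$. Then $Z_1,Z_2,Z_3$ are pairwise independent but not independent, and all their convex combinations are standard Cauchy. No pair $(X',Y')$ whose law is invariant under \eqref{eq:rot} has ratios $(X_j'/Y_j')_j$ with the law of $(Z_j)_j$.
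\end{theorem}

\begin{proof}
Pairwise independence and the law of the convex combinations follow from Theorem \ref{thm:main}(i). We keep the notation of its proof. For $s\in i\R^3$, formula \eqref{eq:a2} gives
\begin{equation}\label{eq:Zmel}
\E\prod_j|Z_j|^{s_j}
=\frac{\cos(\pi T)\prod_j\cos(\pi t_j)}{\prod_{j<k}\cos(\pi(t_j+t_k))}\,\prod_j\frac1{\cos(\pi s_j/2)}.
\end{equation}
The first factor is not identically $1$, so the ratios are not independent.

Next, $M_A^{(Z_1,Z_2,Z_3)}(i\sigma)=|M_A^X(i\sigma)|^2\le|M_A^\Xi(i\sigma)|^2$ for every $A$. These functions decay exponentially in $|\sigma|$, by Step 3 and Stirling's formula for $\tau$. Hence $(Z_j)_j$ has a smooth density on each open orthant. Equivalently, the vector of angles $\Theta=(\arctan Z_j)_j$ in the torus $(\R/\pi\mathbb{Z})^3$ has a smooth density on the open set $O$ where no angle equals $0$ or $\pi/2$.

Suppose that a rotationally invariant pair had ratios with this law. Then the law of $\Theta$ would be invariant under translation by $(\phi,\phi,\phi)$ for every $\phi$. These translates of $O$ cover the torus, so $\Theta$ would have a smooth density $f_\Theta$ on the whole torus. The left side of \eqref{eq:Zmel} would then be
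\[
\int f_\Theta(\theta)\prod_j|\tan\theta_j|^{s_j}\,d\theta.
\]
An integral of this form continues analytically from $\{|\re s_j|<1\text{ for all }j\}$ to the connected set where no $s_j$ is a nonzero integer. To see this, use a partition of unity. Near $\theta_j=0$ or $\pi/2$, the factor $|\tan\theta_j|^{s_j}$ is a smooth multiple of $|v|^{\pm s_j}$ in a local coordinate $v$. In each such coordinate, integrate by parts on each side of $v=0$, using
\[
\int_0^\infty v^s\chi(v)\,dv=\frac{(-1)^n}{(s+1)\cdots(s+n)}\int_0^\infty v^{s+n}\chi^{(n)}(v)\,dv
\]
for smooth, compactly supported $\chi$. But the right side of \eqref{eq:Zmel} has a pole at every generic point of the hyperplane $t_1+t_2=\frac12$, and at such a point no $s_j$ is an integer. This is a contradiction.
\end{proof}

\end{document}
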